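# On the Precise Fluctuations of the Feasibility Frontier of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Gaussian mixture in dimension $p$, the hard-margin support vector machine (SVM) becomes infeasible after about $\delta p$ samples, for an explicit threshold $\delta$. This paper follows the exact number $N_p$ of separable samples as features are added to a single data set. We prove a functional central limit theorem for $N_p$, with an explicit covariance for every signal strength and class proportion. The limit has the one-time marginals of a Brownian motion. However, it is not Markov, its increments are negatively correlated, and its quadratic variation exceeds its variance by exactly $4\delta^2$ per unit time. In Cover's random-label model, where each $N_p$ has the law of a coin-tossing waiting time, the quadratic variation is nine times that of coin tossing. We also obtain a sharp law of the iterated logarithm and the limiting angle between the last separating hyperplanes in two different dimensions.

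## I. Introduction

Kammoun and Alouini [1] used the convex Gaussian min-max theorem (CGMT) to find how many samples from a possibly imbalanced Gaussian mixture the hard-margin SVM can separate. To reach almost sure statements, they take the auxiliary problems of different sizes to be independent and apply the converse Borel–Cantelli lemma. At first order, the way sizes are coupled does not matter. A user whose SVM has become infeasible, however, keeps the data and measures more features. The number of separable samples then traces a random increasing curve, which we call the *feasibility frontier*. What is the law of this curve?

Earlier work describes one size at a time. First-order thresholds are known for logistic and mixture models [1]–[3]. Conic integral geometry bounds the width of such transitions [4], and Goldstein, Nourdin and Peccati [5] proved that their profile is Gaussian under a nondegeneracy condition. For random labels, Cover's formula [6] says that $N_p$ is distributed exactly as the time of the $(p+1)$-th head in fair coin tossing. This suggests that the frontier is a random walk, at least on large scales. So does the CGMT, whose auxiliary problem is built from sums of independent variables. We know of no earlier result on the joint law of the frontier in different dimensions.

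Our contribution has two parts. Concerning the SVM, we determine the scaling limit of the whole frontier and show that the random walk picture is false. We also find its exact almost sure envelope, which differs from the one for independent data sets. Concerning the method, we show how to obtain joint fluctuations for min-max problems that share a matrix, which the CGMT does not describe.

Several ingredients are borrowed. We measure feasibility by Renegar's distance to ill-posedness [7], which was linked to Gordon's inequality in [8]. Deriving a central limit theorem from the overlaps of coupled systems is a spin glass technique [9], [10]. Message passing is used as a proof device as in [11], [12]. Fixed-point equations for the overlap of M-estimators fitted on overlapping samples appear in [13], and [14] finds an exponent $1/3$ in cross-validation when such an equation is marginally stable. Marginal stability of the perceptron at capacity goes back to Gardner and Derrida [15].

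Section II sets up the model, Section III states the results, and Section IV evaluates them in an example. Section V and the Appendix contain the proofs.

## II. Problem formulation

Fix labels $y_i\in\{-1,1\}$ and a real sequence $\mu=(\mu_j)$. Feature $j$ of sample $i$ is
$$x_{ij}=y_i(\mu_j+z_{ij}),\qquad i,j\ge1,$$
where the $z_{ij}$ are independent standard Gaussian variables. A noise level $\sigma$ is absorbed by replacing $\mu$ with $\mu/\sigma$. With $n$ samples and $p$ features, the hard-margin SVM solves
$$\min_{w\in\mathbb R^p,\ b\in\mathbb R}\|w\|^2\quad\text{s.t.}\quad y_i\Big(\sum_{j\le p}w_jx_{ij}+b\Big)\ge1,\quad i\le n. \tag{1}$$
Let $N_p$ be the largest $n$ for which (1) is feasible, and set $N_0=0$. Let $\hat w_p$ be the solution for $n=N_p$. Vectors of different lengths are compared after padding with zeros.

## III. Main results

**Assumption A-1.**

- The means satisfy $\sum_{j>p}\mu_j^2=o(p^{-1/2})$. We write $m=\|\mu\|\ge0$.
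- For some $\pi_1=1-\pi_0\in(0,1)$, we have $\#\{i\le n:y_i=1\}=\pi_1n+o(\sqrt n)$. If $\pi_1=1/2$, an error $O(n^{3/5})$ is allowed.

Independent fair labels satisfy the second condition almost surely. The assumption is in force throughout.

Let $G\sim\mathcal N(0,1)$, and let $Y$ be an independent sign with $\mathbb P[Y=1]=\pi_1$. The threshold of [1] is the number $\delta$ defined by
$$\frac1\delta=\min_{|\rho|<1,\ \eta\in\mathbb R}\frac{\mathbb E(G-m\rho-\eta Y)_+^2}{1-\rho^2}. \tag{2}$$
From now on $(\rho,\eta)$ denotes the minimizer, and
$$s=\sqrt{1-\rho^2},\qquad U=(G-m\rho-\eta Y)_+.$$
Define $U'$ in the same way, with the same $Y$ and with a standard Gaussian $G'$ having correlation $c$ with $G$. Put $\psi(c)=\delta\,\mathbb E[UU']$. For $a\in[0,1]$, let $c(a)\in[0,1]$ solve
$$c=\rho^2+a\psi(c), \tag{3}$$
and set
$$K(a)=\int_0^{c(a)}\psi(v)\,dv-\frac a2\psi(c(a))^2,\qquad \nu^2=\frac{4\delta^2}{s^4}K(1).$$
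Lemma 14 shows that these objects are well defined and that
$$\nu^2=\frac{\delta^3}{s^4}\,\mathbb E\operatorname{Var}(U^2\mid Y)-2\delta^2>0.$$

### A. The limiting process

**Theorem 1.** *As $P\to\infty$, the process*
$$\Big(\frac{N_{\lfloor tP\rfloor}-\delta tP}{\sqrt P}\Big)_{t\ge0}$$
*converges in law in $D[0,\infty)$ to the continuous centered Gaussian process $X$ with*
$$\mathbb E[X(at)X(t)]=\frac{4\delta^2}{s^4}\,at\,K(a),\qquad 0\le a\le1. \tag{4}$$

*Proof:* See Section V-F.

In particular, for $n=\delta p+x\sqrt p+o(\sqrt p)$, problem (1) is feasible with probability tending to $\mathbb P[\nu G>x]$. This describes the boundary case left open in [1] and is a one-time statement of the type proved in [5]. The new information in Theorem 1 is the dependence across dimensions. Although $X(t)\sim\mathcal N(0,\nu^2t)$ for each $t$, the process is not a Brownian motion.

**Theorem 2.** *The process $X$ has the following properties.*

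1. *Its increments over non-overlapping intervals are strictly negatively correlated.*
2. *Along deterministic partitions of $[0,t]$ with mesh tending to zero, the sum of its squared increments converges in $L^2$ to $(\nu^2+4\delta^2)t$.*
3. *It is not Markov.*

*Proof:* See Section V-F.

Thus a batch of features that separates unusually many additional samples tends to be followed by batches that separate fewer. In Cover's model the covariance is elementary.

**Corollary 3.** *Let $\mu=0$ and $\pi_1=1/2$. Then $\delta=2$, $\nu^2=2$, and*
$$\mathbb E[X(at)X(t)]=2at\Big(1-\frac{2\theta-\sin2\theta}{\pi}\Big),$$
*where $\theta\in[0,\pi/2)$ solves $\tan\theta-\theta=\pi(1-a)/a$. The variance of $X(t)$ is $2t$, and its quadratic variation on $[0,t]$ is $18t$.*

*Proof:* Here $\rho=\eta=0$ and $\psi(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. With $c=\cos\theta$, equation (3) becomes the stated equation for $\theta$. Differentiation verifies that
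$$\int_0^{\cos\theta}\psi=\frac{3\sin\theta\cos\theta+(\pi-\theta)(1+2\cos^2\theta)}{4\pi}-\frac18.$$
Subtracting $\frac a2\psi(c)^2=\frac12c\,\psi(c)$ gives $K(a)=(\pi-2\theta+\sin2\theta)/(8\pi)$. ∎

### B. Almost sure behavior

**Theorem 4.** *Almost surely, for each choice of sign,*
$$\limsup_{p\to\infty}\frac{\pm(N_p-\delta p)}{\sqrt{2p\log\log p}}=\nu.$$
*If an independent array $(z_{ij})$ is drawn for each $p$, the same statement holds with $\log p$ in place of $\log\log p$.*

**Theorem 5.** *For every $a\in(0,1]$, almost surely,*
$$\cos\measuredangle(\hat w_{\lfloor ap\rfloor},\hat w_p)\to c(a).$$
*With $\beta=\frac{\delta}{2\pi}\mathbb E\,e^{-(m\rho+\eta Y)^2/2}$, the limiting angle satisfies*
$$\arccos c(a)\sim\big(3s^2(1-a)/\beta\big)^{1/3}\qquad\text{as }a\uparrow1. \tag{5}$$

*Proof:* Both theorems are proved in Section V-F.

## IV. Numerical results

The table evaluates Corollary 3 and Theorem 5. Its entries come from the formulas, not from simulation. The last column is the limiting probability that exactly one of two nested problems with $n=2p$ is feasible, which equals $\arccos(\text{correlation})/\pi$. The values for a random walk are in parentheses.

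| Ratio of dimensions $1/a$ | Angle between last hyperplanes | Correlation of the two $N_p$ | Probability of disagreement |
|---|---|---|---|
| 1.01 | 25.4° | 0.960 (0.995) | 0.09 (0.03) |
| 1.1 | 49.8° | 0.725 (0.953) | 0.24 (0.10) |
| 1.5 | 70.3° | 0.343 (0.816) | 0.39 (0.20) |
| 2 | 77.5° | 0.194 (0.707) | 0.44 (0.25) |
| 4 | 84.8° | 0.058 (0.500) | 0.48 (0.33) |

One percent more features turn the last separating hyperplane by about 25 degrees. Doubling the dimension removes most of the correlation.

## V. Technical proofs

Constants $C,c_0>0$ depend only on $\mu$ and the label sequence, and may change from line to line. The dimension is always taken sufficiently large. Matrices carry the Frobenius norm unless stated otherwise.

### A. Gaussian framework

We use two published theorems.

**Theorem 6 (Gordon [16]; see also [17]).** *Let $Z\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$, $h\in\mathbb R^p$ and $\xi\in\mathbb R$ be independent and standard Gaussian. Let $u,w$ range over compact sets, and let $f$ be continuous. Then*
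$$\min_u\max_w\{u^TZw+\|u\|\|w\|\xi+f(u,w)\}$$
*stochastically dominates the auxiliary value*
$$\phi=\min_u\max_w\{\|w\|g^Tu+\|u\|h^Tw+f(u,w)\}.$$
*Consequently, the primary value $\Phi=\min_u\max_w\{u^TZw+f(u,w)\}$ satisfies $\mathbb P[\Phi<x]\le2\,\mathbb P[\phi<x]$.*

No convexity is required. We may change the signs of $Z,g,h$ and exchange the roles of $u$ and $w$.

**Theorem 7 (State evolution; [18, Theorem 1 and Corollary 2], rescaled).** *Let $M$ be a standard Gaussian matrix whose dimensions are asymptotically proportional to $P$. Let $e_k,f_k$ be deterministic maps, Lipschitz uniformly in $P$, with $e_0$ constant. Assume that $P^{-1}\mathbb E\langle e_k(\xi),e_l(\xi')\rangle$ and $P^{-1}\mathbb E\langle f_k(\xi),f_l(\xi')\rangle$ converge whenever $(\xi,\xi')\sim\mathcal N(0,S\otimes I)$ for a fixed $2\times2$ covariance $S$.*

*Define $(\hat r^k)_{k\ge0}\sim\mathcal N(0,\Sigma\otimes I)$ and $(\hat v^k)_{k\ge1}\sim\mathcal N(0,T\otimes I)$, independent of each other, by*
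$$\Sigma_{kl}=\lim\tfrac1P\mathbb E\langle e_k(\hat v^k),e_l(\hat v^l)\rangle,\qquad T_{k+1,l+1}=\lim\tfrac1P\mathbb E\langle f_k(\hat r^k),f_l(\hat r^l)\rangle.$$
*Assume that the diagonal entries are positive and that the limits $\mathsf b_k=\lim\frac1P\mathbb E\operatorname{div}e_k(\hat v^k)$ and $\mathsf d_k=\lim\frac1P\mathbb E\operatorname{div}f_k(\hat r^k)$ exist. With $f_{-1}=0$, let*
$$r^k=\frac{Me_k(v^k)}{\sqrt P}-\mathsf b_kf_{k-1}(r^{k-1}),\qquad v^{k+1}=\frac{M^Tf_k(r^k)}{\sqrt P}-\mathsf d_ke_k(v^k).$$
*Then $\varphi(r,v)-\mathbb E\varphi(\hat r,\hat v)\to0$ in probability for every uniformly pseudo-Lipschitz function $\varphi$ of finitely many iterates.*

We only need $\varphi=P^{-1}\langle\varphi_1,\varphi_2\rangle$, where the $\varphi_i$ are uniformly Lipschitz and $\|\varphi_i(0)\|=O(\sqrt P)$.

We also use Gaussian concentration and isoperimetry, together with two standard formulas [19], [20]:
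$$\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\big\|\,\|\nabla f\|\,\big\|_{L^k},\qquad k\ge2, \tag{6}$$
$$\operatorname{Cov}(f_1(Z),f_2(Z))=\int_0^1\mathbb E\langle\nabla f_1(Z),\nabla f_2(Z_\tau)\rangle\,d\tau. \tag{7}$$
Here $Z_\tau=\tau Z+\sqrt{1-\tau^2}Z'$, and $Z'$ is an independent copy of $Z$.

Finally, Lemma 14 provides the identities
$$\delta\,\mathbb EU^2=s^2,\quad \mathbb E[YU]=0,\quad \delta m\,\mathbb EU=\rho,\quad \delta\,\mathbb E[GU]=\delta\,\mathbb P[U>0]=1. \tag{8}$$

### B. Identification of the primary problems

A *block* $(I,p)$ consists of a finite set $I$ of samples, containing both classes, and the first $p$ features. Its matrix is $V=(y_ix_{ij})=\mathbf 1(\mu^{(p)})^T+Z$, where $\mu^{(p)}=(\mu_1,\dots,\mu_p)^T$. Define
$$\mathcal C=\{u\in\mathbb R^I:u\ge0,\ y^Tu=0\},$$
$$d(x)=\|\Pi_{\mathcal C}x\|=\max_{u\in\mathcal C,\ \|u\|\le1}u^Tx=\min_b\|(x-by)_+\|.$$
The last equality holds because the polar cone of $\mathcal C$ is $\mathbb R_-^I+\mathbb Ry$. Put
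$$F^+=\min_{u\in\mathcal C,\ \|u\|=1}\|V^Tu\|,\qquad F^-=\min_{\|w\|=1}d(-Vw),\qquad F=F^+-F^-.$$
The sets of approximate infeasibility certificates and approximate separators are
$$\mathcal U_\epsilon=\{u\in\mathcal C:\|u\|=1,\ \|V^Tu\|\le\epsilon\sqrt p\},$$
$$\mathcal W_\epsilon=\{w:\|w\|=1,\ d(-Vw)\le\epsilon\sqrt p\}.$$
We write $F(n,p)$ when $I=\{1,\dots,n\}$, and $\bar F=F-\mathbb EF$.

**Lemma 8.** *The SVM on a block is feasible if and only if $F>0$. The function $F$ is $1$-Lipschitz in $V$. Almost everywhere, $\nabla F=uw^T$ for unit vectors $u\in\mathcal C$ and $w$ satisfying $\|V^Tu\|\le|F|$ and $d(-Vw)\le|F|$.*

*Proof:* We have $F^+>0$ exactly when the convex hulls of the two classes are disjoint. This is equivalent to feasibility, and it implies $F^-=0$. Both $F^\pm$ are $1$-Lipschitz. A segment along which $F$ changes sign contains a point where both vanish, so $F$ is $1$-Lipschitz too.

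If $F=0$, there is a weakly separating hyperplane and a nonzero $u\in\mathcal C$ with $V^Tu=0$. The samples in the support of $u$ then lie on the hyperplane and are affinely dependent. This contradicts general position, so $\{F=0\}$ is a null set. Now let $V$ be a point of differentiability with $F\neq0$.

Suppose $F>0$. Take a minimizer $u$ and set $w=V^Tu/F$. The function $V'\mapsto\|V'^Tu\|$ touches $F$ from above at $V$, so $\nabla F=uw^T$. The quadratic form $\|V^T\cdot\|^2-F^2\|\cdot\|^2$ is nonnegative on $\mathcal C$ and vanishes at $u$. Differentiating in a direction $u'\in\mathcal C$ gives $u'^TVw\ge Fu'^Tu\ge0$. Hence $d(-Vw)=0$.

Suppose $F<0$. Take a minimizer $w$ and set $u=\Pi_{\mathcal C}(-Vw)/|F|$, the gradient of $d$ at $-Vw$. The function $V'\mapsto-d(-V'w)$ touches $F$ from below, so again $\nabla F=uw^T$. The Lagrange condition on the sphere gives $V^Tu=Fw$. ∎

### C. Analysis of the auxiliary problems

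Call a block *$\epsilon$-critical* if its two class sizes are within $\epsilon p$ of $\delta\pi_0p$ and $\delta\pi_1p$. In this subsection $p^{-1/3}\le\epsilon\le\epsilon_0$, for a small constant $\epsilon_0$.

Rotate the features so that $\mu^{(p)}=m_p\mathbf e_1$, where $m_p=m+o(p^{-1/2})$. For the vectors of Theorem 6, write $h=(h_1,h_\perp)$ and
$$\mathbf U=(g-m_p\rho\mathbf 1-\eta y)_+,\qquad A=\rho h_1+s\|h_\perp\|-\|\mathbf U\|.$$
Let $\mathcal G$ be the event on which:

- the sums of $g_i$, $\mathbf U_i$, $\mathbf U_i^2$ and $g_i\mathbf U_i$ over each class are within $\epsilon p$ of their means;
- $|h_1|\le\epsilon\sqrt p$ and $\big|\|h_\perp\|^2-p\big|\le\epsilon p$.

For an $\epsilon$-critical block, Bernstein's inequality gives $\mathbb P[\mathcal G^c]\le Ce^{-c_0\epsilon^2p}$. By (8), on $\mathcal G$,
$$\tfrac1p\big(\|\mathbf U\|^2,\ \mathbf 1^T\mathbf U,\ y^T\mathbf U,\ g^T\mathbf U\big)=(s^2,\ \delta\mathbb EU,\ 0,\ 1)+O(\epsilon). \tag{9}$$
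Set
$$\tilde{\mathbf U}_i=(1-\vartheta y_i)\mathbf U_i,\qquad \vartheta=\frac{y^T\mathbf U}{\mathbf 1^T\mathbf U}. \tag{10}$$
Then $\tilde{\mathbf U}\in\mathcal C$. On $\mathcal G$ we have $\vartheta=O(\epsilon)$, so $\tilde{\mathbf U}$ also satisfies (9).

**Proposition 9.** *For an $\epsilon$-critical block, with probability at least $1-Ce^{-c_0\epsilon^2p}$, both $\mathcal U_\epsilon$ and $\mathcal W_\epsilon$ have diameter at most $C\epsilon^{1/4}$.*

*Proof:* On each set we find a linear functional that is almost constant and positive.

*1) Certificates.* Consider $\min_u\max_{\|w\|=1}u^TVw$, with $u$ in a compact set of unit vectors of $\mathcal C$. The auxiliary objective is $-g^Tu+h^Tw+m_p(\mathbf 1^Tu)w_1$. Choose $w=(\rho,sh_\perp/\|h_\perp\|)$. Since $u\ge0$ and $y^Tu=0$, the objective is at least
$$\rho h_1+s\|h_\perp\|-u^T\mathbf U=A+\frac{\|\mathbf U\|}2\Big\|u-\frac{\mathbf U}{\|\mathbf U\|}\Big\|^2. \tag{11}$$
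Let $\ell_0=\delta\mathbb EU/s$, and restrict $u$ by $|\mathbf 1^Tu/\sqrt p-\ell_0|\ge C_1\sqrt\epsilon$. On $\mathcal G$ we have $A=O(\epsilon\sqrt p)$, and (9) shows that (11) is at least $2\epsilon\sqrt p$ if $C_1$ is large. By Theorem 6, with the stated probability,
$$|\mathbf 1^Tu/\sqrt p-\ell_0|\le C\sqrt\epsilon\quad\text{for all }u\in\mathcal U_\epsilon. \tag{12}$$

*2) Separators.* For $\lambda=\pm\sqrt\epsilon$, consider
$$\min_{\|w\|=1}\ \max_{u\in\mathcal C,\ \|u\|\le2\sqrt p}-(u-\lambda\mathbf 1)^TVw=\min_{\|w\|=1}\big\{\lambda\mathbf 1^TVw+2\sqrt p\,d(-Vw)\big\}.$$
Apply Theorem 6 in the variable $v=u-\lambda\mathbf 1$, and choose $v=\tilde{\mathbf U}-\lambda\mathbf 1$ in the auxiliary problem. On $\mathcal G$ the auxiliary value is at least
$$g^Tv-\big\|\,\|v\|h+m_p(\mathbf 1^Tv)\mathbf e_1\big\|=p\Big(1-\sqrt{s^2-2\lambda\delta\mathbb EU+(\rho-\lambda m\delta)^2}+O(\epsilon)\Big).$$
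This equals $p(\lambda\ell_1+O(\epsilon))$, where $\ell_1=\delta(\mathbb EU+m\rho)>0$. Using both signs of $\lambda$, we obtain with the stated probability
$$|\mathbf 1^TVw/p-\ell_1|\le C\sqrt\epsilon\quad\text{for all }w\in\mathcal W_\epsilon. \tag{13}$$

*3) Diameters.* The functionals in (12) and (13) have norm at most $C$ with probability at least $1-e^{-c_0p}$. Both estimates remain valid when $\epsilon$ is replaced by a fixed multiple of itself, after decreasing $\epsilon_0$. Now apply Lemma 15 to the sublinear functions $\|V^Tu\|/\sqrt p$ and $d(-Vw)/\sqrt p$. ∎

### D. Two coupled problems

Fix $a\in(0,1]$ and $\tau\in[0,1]$. For $\alpha=1,2$, take the block $(I_\alpha,p_\alpha)$ with $I_\alpha=\{1,\dots,n_\alpha\}$, where
$$p_1\le p_2=P,\qquad p_1/P\to a,\qquad n_\alpha/p_\alpha\to\delta.$$
Build the first block from $Z$ and the second from $Z_\tau$. Let $c_\tau\in[0,1]$ be the solution of
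$$c=\tau\rho^2+a\tau^2\psi(c). \tag{14}$$

**Proposition 10.** *For every $\zeta>0$ there is $\epsilon>0$ such that, for large $P$, the following holds with probability at least $1-e^{-\epsilon^2p_1/2}$. Both blocks satisfy $|F|\le2\epsilon\sqrt{p_\alpha}$, and all $u_\alpha\in\mathcal U_{2\epsilon}$ and $w_\alpha\in\mathcal W_{2\epsilon}$ of the respective blocks satisfy*
$$\Big|\langle u_1,u_2\rangle-\frac{\sqrt a\,\psi(c_\tau)}{s^2}\Big|\le\zeta,\qquad\big|\langle w_1,w_2\rangle-\rho^2-a\tau\psi(c_\tau)\big|\le\zeta. \tag{15}$$

*Proof:* We construct one element of each set and then use Proposition 9.

*1) The iteration.* After a common rotation of the first $p_1$ features, both mean vectors equal $m\mathbf e_1+o(1)$. Replacing them by $m\mathbf e_1$ changes each $V$ by $o(\sqrt P)$, so we may do this in Steps 1–3.

Condition on the first columns $z_1,z_2$ of $Z$ and $Z_\tau$. Let $M$ consist of columns $2,\dots,P$ of $Z$, followed by the same columns of $Z'$, with $\max(n_1,n_2)$ rows. The remaining noise of block $\alpha$ is given by the rows $I_\alpha$ of $MR_\alpha$, where
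$$R_1=\begin{pmatrix}J\\0\end{pmatrix},\qquad R_2=\begin{pmatrix}\tau\,\mathrm{Id}\\\sqrt{1-\tau^2}\,\mathrm{Id}\end{pmatrix},$$
and $J$ consists of the first $p_1-1$ columns of the identity of size $P-1$. Thus $R_\alpha^TR_\alpha=\mathrm{Id}$ and $R_2^TR_1=\tau J$.

Put $a_1=a$ and $a_2=1$. For block $\alpha$, run the iteration of Theorem 7 with
$$e_0=\frac{sR_\alpha\mathbf 1}{\sqrt{a_\alpha}},\qquad e_k(v)=\frac{R_\alpha R_\alpha^Tv}{\sqrt{a_\alpha}}\quad(k\ge1),$$
$$f_k(r)_i=\frac{\mathbb 1\{i\in I_\alpha\}}{\sqrt{a_\alpha}}\,(-r_i-\rho z_{\alpha,i}-m\rho-\eta y_i)_+.$$
Finite runs for the two blocks can be concatenated into a single run, because a constant map $e_k$ has $\mathsf b_k=0$ and erases the past. Theorem 7 therefore describes the two runs jointly. The required limits exist almost surely by the law of large numbers for $(y_i,z_{1,i},z_{2,i})$.

By (8) and induction, all diagonal entries of $\Sigma$ and $T$ equal $s^2$. Moreover $\mathsf d_k=-\sqrt{a_\alpha}$, and $\mathsf b_k=\sqrt{a_\alpha}$ for $k\ge1$. In particular, a coordinate $G_\alpha^k$ of $-\hat r^k-\rho z_\alpha$ is standard Gaussian.

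*2) Approximate solutions.* Omit the index $\alpha$ from vectors, and define
$$\mathbf U^k=\sqrt{a_\alpha}f_k(r^k),\qquad q^k=\sqrt{a_\alpha}R_\alpha^Te_k(v^k).$$
Let $B$ consist of the rows $I_\alpha$ of $MR_\alpha/\sqrt{a_\alpha P}$. On these rows the iteration reads
$$r^k=Bq^k-\mathbf U^{k-1},\qquad q^{k+1}=B^T\mathbf U^k+q^k.$$
Set $w^k=(\rho,q^k/\sqrt{a_\alpha P})$ and $u^k=\mathbf U^k/(s\sqrt{a_\alpha P})$. Their norms tend to $1$ in probability. The iteration gives
$$-Vw^k-\eta y\le\mathbf U^k-\mathbf U^{k-1}\quad\text{coordinatewise},$$
$$sV^Tu^k=\Big(\frac{(m\mathbf 1+z_\alpha)^T\mathbf U^k}{\sqrt{a_\alpha P}},\ q^{k+1}-q^k\Big).$$
The first coordinate in the last display is $o(\sqrt P)$ in probability. Indeed, by Gaussian integration by parts, $(m\mathbf 1+z_\alpha)^T\mathbf U^k/(a_\alpha P)$ tends to $\delta m\mathbb EU-\rho\delta\,\mathbb P[U>0]=0$.

The correlations $\gamma_k=\mathbb E[G_\alpha^kG_\alpha^{k+1}]$ satisfy $\gamma_0=\rho^2$ and $\gamma_k=\rho^2+\psi(\gamma_{k-1})$. Hence $\gamma_k\to1$ by Lemma 14. Both $\|\mathbf U^k-\mathbf U^{k-1}\|^2/(a_\alpha P)$ and $\|q^{k+1}-q^k\|^2/(a_\alpha P)$ converge to $2(s^2-\psi(\gamma_{k-1}))$, which tends to $0$ as $k\to\infty$.

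Also $y^T\mathbf U^k/P\to0$. Correcting $u^k$ as in (10) and normalizing both vectors therefore changes them by $o(1)$, while $\|V\|_{\rm op}=O(\sqrt P)$ with probability tending to one. So, given $\epsilon>0$ and a sufficiently large fixed $k$, the corrected vectors lie in $\mathcal U_\epsilon$ and $\mathcal W_\epsilon$ with probability tending to one.

*3) Overlaps.* Let $\chi_k=\mathbb E[G_1^kG_2^k]$, and let $\Sigma_k^\times,T_k^\times$ be the covariances between the two runs at step $k$. State evolution gives
$$\chi_k=\tau\rho^2+\Sigma_k^\times,\qquad T_{k+1}^\times=\sqrt a\,\psi(\chi_k),\qquad\Sigma_{k+1}^\times=\sqrt a\,\tau^2T_{k+1}^\times,$$
with $\Sigma_0^\times=\sqrt a\,\tau s^2$. Thus $(\chi_k)$ is an orbit in $[0,1]$ of the right side of (14), and $\chi_k\to c_\tau$. Furthermore, in probability,
$$\langle u_1^k,u_2^k\rangle\to\frac{T^\times_{k+1}}{s^2},\qquad\langle w_1^k,w_2^k\rangle\to\rho^2+\sqrt a\,\tau T_k^\times.$$
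As $k\to\infty$, these limits tend to the two values in (15).

*4) Exponential bound.* Let $\mathcal A$ be the set of $(Z,Z')$ for which both blocks have nonempty $\mathcal U_\epsilon$ and $\mathcal W_\epsilon$, and (15) holds throughout their sets $\mathcal U_{3\epsilon}$ and $\mathcal W_{3\epsilon}$. For small $\epsilon$, Steps 2–3 and Proposition 9 give $\mathbb P[\mathcal A]\to1$.

By Gaussian isoperimetry, $(Z,Z')$ is within distance $\epsilon\sqrt{p_1}$ of a point of $\mathcal A$ with probability at least $1-e^{-\epsilon^2p_1/2}$. At that point $|F|\le\epsilon\sqrt{p_\alpha}$, so the actual blocks satisfy $|F|\le2\epsilon\sqrt{p_\alpha}$. Their sets $\mathcal U_{2\epsilon},\mathcal W_{2\epsilon}$ are contained in the sets $\mathcal U_{3\epsilon},\mathcal W_{3\epsilon}$ of that point. This proves (15). ∎

### E. Asymptotic behavior of the primary problems

*1) Joint fluctuations.* Put $Q(a)=\sqrt a\,K(a)/s^2$ and $\omega^2=Q(1)$, so that $\nu=2\delta\omega/s$.

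**Proposition 11.** *Let $S=\sum_j\alpha_j\bar F(n_j,p_j)$ be a finite sum with fixed coefficients, where $p_j/P\to t_j>0$ and $n_j/p_j\to\delta$. Uniformly in $|\lambda|\le P^{1/4}$,*
$$\log\mathbb Ee^{\lambda S}=\frac{\lambda^2}2(\sigma_S^2+o(1)),\qquad\sigma_S^2=\sum_{i,j}\alpha_i\alpha_jQ\Big(\frac{t_i\wedge t_j}{t_i\vee t_j}\Big).$$

*Proof:* The function $S$ is $\Lambda$-Lipschitz, with $\Lambda=\sum|\alpha_j|$. Let $\Gamma_\tau=\langle\nabla S(Z),\nabla S(Z_\tau)\rangle$, so that $|\Gamma_\tau|\le\Lambda^2$.

By Lemma 8, $\Gamma_\tau$ is a linear combination of products $\langle u_1,u_2\rangle\langle w_1,w_2\rangle$. The pair $(Z,Z_\tau)$ is exchangeable, so Proposition 10 applies to every term. Hence there is a number $\Gamma_\tau^\infty$ such that $\mathbb P[|\Gamma_\tau-\Gamma_\tau^\infty|>\zeta]$ is exponentially small in $P$, for each fixed $\tau$ and $\zeta$. Lemma 14(c) gives $\int_0^1\Gamma_\tau^\infty d\tau=\sigma_S^2$.

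By (7),
$$\frac d{d\lambda}\log\mathbb Ee^{\lambda S}=\lambda\int_0^1\frac{\mathbb E[e^{\lambda S}\Gamma_\tau]}{\mathbb Ee^{\lambda S}}\,d\tau.$$
We have $\mathbb Ee^{\lambda S}\ge1$ and $\mathbb Ee^{2\lambda S}\le e^{2\lambda^2\Lambda^2}$. By Cauchy–Schwarz, for all $|\lambda|\le P^{1/4}$ the integrand differs from $\Gamma_\tau^\infty$ by at most
$$\zeta+2\Lambda^2e^{\Lambda^2\sqrt P}\,\mathbb P[|\Gamma_\tau-\Gamma_\tau^\infty|>\zeta]^{1/2}=\zeta+o(1).$$
Apply dominated convergence in $\tau$ and integrate in $\lambda$. ∎

Write $\bar F_p=\bar F(\lfloor\delta p\rfloor,p)$. The Gärtner–Ellis theorem now gives
$$\log\mathbb P[\pm\bar F_p>\omega x_p]=-(1+o(1))\frac{x_p^2}2\qquad\text{if }x_p\to\infty,\ x_p\le\log p. \tag{16}$$

*2) Centering.* Gordon's inequality bounds each of $F^+$ and $F^-$ from one side only. This is enough, because the variances on the two sides of the comparison agree exactly.

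**Proposition 12.** *Let $\kappa=s(\delta p-n)/(2\delta\sqrt p)$. Uniformly in $|n-\delta p|\le\sqrt p\log p$,*
$$\mathbb EF(n,p)=\kappa+o(1+|\kappa|).$$

*Proof:* It suffices to treat an arbitrary sequence $n=n(p)$ in this range. Use the notation of Section V-C with $\epsilon=p^{-1/3}$. By (11), the auxiliary value for $F^+$ is at least $A$.

Next, $F^-\ge\min_{\|w\|=1}\max_{u\in\mathcal C,\|u\|=1}(-u^TVw)$. On $\mathcal G$, choose $u=\tilde{\mathbf U}/\|\tilde{\mathbf U}\|$ and put $b=m_p\mathbf 1^Tu$. The auxiliary value of this problem is at least
$$A'=g^Tu-\sqrt{(h_1+b)^2+\|h_\perp\|^2}.$$
The vector $u$ is supported where $\mathbf U>0$, and it is within $O(\epsilon)$ of $\mathbf U/\|\mathbf U\|$. Therefore
$$g^Tu=\mathbf U^Tu+\rho b=\|\mathbf U\|+\rho b+O(\epsilon^2\sqrt p).$$
The direction of $(h_1+b,\|h_\perp\|)$ is within $O(\epsilon)$ of $(\rho,s)$, so its length is $\rho(h_1+b)+s\|h_\perp\|+O(\epsilon^2\sqrt p)$. It follows that $A'=-A+O(p^{-1/6})$ on $\mathcal G$. On the same event,
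$$A=L+O(p^{-1/6}),\qquad L=\rho h_1+\frac{s^2\|h_\perp\|^2-\|\mathbf U\|^2}{2s\sqrt p}.$$

Assumption A-1 gives $\mathbb EL=\kappa+o(1)$. When $\pi_1=1/2$ we have $\eta=0$, so the labels do not enter this mean. By Lemma 14(b),
$$\operatorname{Var}L\to\rho^2+\frac{s^2}2+\frac1{s^2}\int_0^1\psi=1+\omega^2.$$
Apart from $\rho h_1$, the variable $L$ is a sum of $O(p)$ independent terms of subexponential norm $O(p^{-1/2})$. Thus, for $1\le\lambda=O(\log p)$,
$$\log\mathbb Ee^{\pm\lambda L}=\pm\lambda\kappa+\tfrac12\lambda^2(1+\omega^2)+o(\lambda^2).$$
The contribution of $\mathcal G^c$ is negligible by Cauchy–Schwarz, since $\mathbb P[\mathcal G^c]\le Ce^{-c_0p^{1/3}}$. Apply the stochastic domination in Theorem 6 and divide by $\mathbb Ee^{\lambda\xi}=e^{\lambda^2/2}$. This gives
$$1+\mathbb Ee^{\pm\lambda F}\ge\mathbb Ee^{\lambda F^\pm}\ge\exp\big(\pm\lambda\kappa+\tfrac12\lambda^2\omega^2-o(\lambda^2)\big).$$

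Take $\lambda=\Lambda(1+|\kappa|)$ for a large constant $\Lambda$. Since $\omega>0$, the right side exceeds $2$, so $\mathbb Ee^{\pm\lambda F}$ is at least half of it. Proposition 11 also gives
$$\log\mathbb Ee^{\pm\lambda F}=\pm\lambda\mathbb EF+\tfrac12\lambda^2\omega^2+o(\lambda^2).$$
Comparing the two for both signs yields $|\mathbb EF-\kappa|\le(\log2)/\lambda+o(\lambda)$. Let $p\to\infty$ and then $\Lambda\to\infty$. ∎

*3) Increments.* Call $(I,p)$ a *window block* if $I$ has the same class sizes as $\{1,\dots,n\}$ for some $n$ with $|n-\delta p|\le\sqrt p\log p$. Then $F(I,p)$ has the law of $F(n,p)$.

**Proposition 13.** *Let $(I,p)$ and $(I',p')$ be window blocks with $p\le p'\le2p$, and let $\Delta=(|I\triangle I'|+p'-p)/p$. For $2\le k\le\log p$,*
$$\|\bar F(I,p)-\bar F(I',p')\|_{L^k}\le C\sqrt k\,\Delta^{1/16}.$$

*Proof:* The claim is trivial for $\Delta=0$. It follows directly from (6) when $\Delta$ is bounded below. So assume that $\Delta\ge1/p$ is small, and put $\epsilon=C_1\Delta^{1/4}$. For a large constant $C_1$, the blocks $(I\cup I',p)$ and $(I\cap I',p')$ are $\epsilon$-critical.

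By Proposition 12 and concentration, both values of $|F|$ are at most $p^{1/4}\le\epsilon\sqrt p$, outside an event of probability $Ce^{-c_0\sqrt p}$. Let $uw^T$ and $u'w'^T$ be the two gradients.

Adding samples or deleting features does not increase $\|V^Tu\|$. Deleting samples or adding features does not increase $d(-Vw)$. Hence $u,u'$ lie in $\mathcal U_\epsilon$ of $(I\cup I',p)$, and $w,w'$ lie in $\mathcal W_\epsilon$ of $(I\cap I',p')$.

By Proposition 9, $\|uw^T-u'w'^T\|\le C\Delta^{1/16}$ outside an event of probability $Ce^{-c_0\sqrt p}$. This difference is always at most $2$, so its $L^k$ norm is at most $C\Delta^{1/16}$. Apply (6). ∎

For $0<\Delta\le1$ and $32\le k\le\log P$, dyadic chaining now gives
$$\Big\|\max_{P\le p\le(1+\Delta)P}|\bar F_p-\bar F_P|\Big\|_{L^k}\le C\sqrt k\sum_{1\le2^j\le\Delta P}\Big(\frac{\Delta P}{2^j}\Big)^{1/k}\Big(\frac{2^j}P\Big)^{1/16}\le C\sqrt k\,\Delta^{1/16}. \tag{17}$$

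### F. Concluding

*1) From $F$ to the frontier.* Apply Proposition 13 with a large fixed $k$, a union bound over $n$, and concentration. With probability at least $1-Cp^{-2}$,
$$\max_{|n-\delta p|\le\sqrt p\log p}|\bar F(n,p)-\bar F_p|\le p^{-1/64},\qquad|\bar F_p|\le2\sqrt{\log p}.$$
On this event, Proposition 12 gives $F(n,p)=\bar F_p+\kappa+o(1+|\kappa|)$ throughout the window. As $n$ varies, $\kappa$ runs through a grid of mesh $O(p^{-1/2})$ covering $[-c_0\log p,c_0\log p]$. Also $N_p\ge n$ if and only if $F(n,p)>0$. Locating the change of sign, we obtain a deterministic sequence $\varepsilon_p\to0$ with
$$\mathbb P\Big[\Big|\frac{N_p-\delta p}{\sqrt p}-\frac{2\delta}s\bar F_p\Big|>\varepsilon_p(1+|\bar F_p|)\Big]\le Cp^{-2}. \tag{18}$$
Under any coupling of the dimensions, almost surely only finitely many of these events occur.

*2) Proof of Theorem 1.* By Proposition 11, the finite-dimensional laws of $(2\delta/s)\sqrt t\,\bar F_{\lfloor tP\rfloor}$, $t>0$, converge to centered Gaussian laws. The limiting covariance at times $at$ and $t$ is $(4\delta^2/s^2)\sqrt a\,t\,Q(a)$, which is (4).

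Take $k=32$ in (17). The probability of an oscillation larger than $\zeta$ on an interval of relative length $\Delta$ is at most $C\zeta^{-32}\Delta^2$. A compact subinterval of $(0,\infty)$ is covered by $O(1/\Delta)$ such intervals. This proves tightness there, with continuous limits.

Estimate (17) also shows that $\mathbb E\max_{2^j\le p\le2^{j+1}}|\bar F_p|\le C$. Summing over $j$ gives, for a fixed large $p_0$,
$$\mathbb E\max_{p_0\le p\le t_0P}\sqrt{p/P}\,(1+|\bar F_p|)\le C\sqrt{t_0}.$$
This controls a neighborhood of $t=0$. Finally, (18) transfers the convergence to $N_p$, since the finitely many exceptional values vanish after division by $\sqrt P$. ∎

*3) Proof of Theorem 2.* Put $D=4\delta^2/s^4$ and $H(a)=(aK(a))'$. By Lemma 14(c), $H$ is continuous and strictly increasing on $[0,1]$. For $t_1<t_2\le t_3<t_4$, formula (4) gives
$$\operatorname{Cov}\big(X(t_2)-X(t_1),X(t_4)-X(t_3)\big)=D\int_{t_1}^{t_2}\big[H(v/t_4)-H(v/t_3)\big]dv<0.$$
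This is the first claim.

Let $\xi_i$ be the increments along a partition $(t_i)$ of $[0,t]$. As the mesh tends to zero,
$$\sum_{i<j}\mathbb E\xi_i\xi_j=D\sum_i\int_{t_{i-1}}^{t_i}\big[H(v/t)-H(v/t_i)\big]dv\to Dt\,(K(1)-H(1)).$$
Since $K'(1)=s^4/2$, the limit is $-2\delta^2t$. Hence $\sum\mathbb E\xi_i^2\to(\nu^2+4\delta^2)t$. The off-diagonal covariances are negative, so $\sum_{i,j}|\mathbb E\xi_i\xi_j|\le2\sum\mathbb E\xi_i^2$. Consequently,
$$\operatorname{Var}\sum_i\xi_i^2=2\sum_{i,j}(\mathbb E\xi_i\xi_j)^2\le4\max_i\mathbb E\xi_i^2\sum_i\mathbb E\xi_i^2\to0.$$
This is the second claim.

If $X$ were Markov, (4) would imply $K(ab)K(1)=K(a)K(b)$. Then $K$ would be a multiple of a power, and $K'$ would be Lipschitz near $1$. But Lemma 14 gives $K'(1)-K'(a)\asymp1-c(a)\asymp(1-a)^{2/3}$, a contradiction. ∎

*4) Proof of Theorem 4.* By (18), it suffices to find the upper limit of $\pm\bar F_p/b_p$, where $b_p=\sqrt{2\log\log p}$. Fix $\zeta\in(0,1)$.

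For the upper bound, let $P_j=\lceil(1+\Delta/2)^j\rceil$. By (16),
$$\mathbb P[|\bar F_{P_j}|>(1+\zeta)\omega b_{P_j}]=j^{-(1+\zeta)^2+o(1)},$$
which is summable. Apply (17) with $k=\lceil b_{P_j}^2\rceil$ and Markov's inequality. The oscillation between $P_j$ and $P_{j+1}$ exceeds $C\Delta^{1/16}b_{P_j}$ with probability at most $e^{-k}=O(j^{-2})$. Borel–Cantelli, followed by $\zeta,\Delta\to0$, gives $\limsup|\bar F_p|/b_p\le\omega$.

For the lower bound, let $P_j=\Theta^j$ for a large integer $\Theta$, and let $I_j=\{1,\dots,\lfloor\delta P_j\rfloor\}$. Construct disjoint sets $I'_j$ successively, by taking from each class the first unused indices, as many as $I_j$ contains. The variables $\bar F'_j=\bar F(I'_j,P_j)$ are independent, and $\bar F'_j$ has the law of $\bar F_{P_j}$. By (16) and the converse Borel–Cantelli lemma, $\pm\bar F'_j>(1-\zeta)\omega b_{P_j}$ infinitely often, for each sign.

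Moreover, $|I_j\triangle I'_j|\le2\sum_{i<j}|I_i|\le CP_j/\Theta$. Proposition 13 with $k=\lceil b_{P_j}^2\rceil$ and Borel–Cantelli give
$$|\bar F'_j-\bar F_{P_j}|\le C\Theta^{-1/16}b_{P_j}$$
for all large $j$, almost surely. Let $\Theta\to\infty$ and $\zeta\to0$.

For independent arrays, use (16) with $x_p=(1\pm\zeta)\sqrt{2\log p}$ and the two Borel–Cantelli lemmas. ∎

*5) Proof of Theorem 5.* Let $n_p'=\lceil\delta p-\sqrt p\log p\rceil$. By Theorem 4, almost surely $N_p\ge n'_p$ for all large $p$. Hence $\hat w_p/\|\hat w_p\|$ belongs to $\mathcal W_0$ of the deterministic block $(\{1,\dots,n'_p\},p)$. Proposition 10 with $\tau=1$ and Borel–Cantelli show that the cosine converges to $\rho^2+a\psi(c(a))=c(a)$. Formula (5) is Lemma 14(d). ∎

### G. Differences from earlier CGMT-based analyses

- **Shared matrices.** The auxiliary problem describes one primary problem at a time. Here it shows that approximate solutions are essentially unique, and the dependence between problems is then read from one explicit solution of each.
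- **No strong convexity.** At the threshold $\psi'(1)=1$, so the iteration is only marginally stable. The two nearly constant linear functionals of Proposition 9 take the place of curvature.
- **Gordon's extra Gaussian.** The variable $\xi$ is negligible at first order but matters here. The auxiliary variance is $\omega^2+1$ and the primary variance is $\omega^2$. This exact match determines the mean in Proposition 12.

## VI. Conclusion

On a single growing Gaussian data set, the feasibility frontier of the hard-margin SVM converges to an explicit non-Markov Gaussian process and obeys a sharp law of the iterated logarithm. One scalar equation, (3), governs both its covariance and the rotation of the last separating hyperplane. The coin-tossing description given by Cover's formula is exact in each dimension but fails across dimensions. Non-Gaussian features, and the law of a single step $N_{p+1}-N_p$, are not treated here.

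## Appendix: Technical lemmas

**Lemma 14.**

(a) *The minimizer in (2) is unique and satisfies (8). If $\pi_1=1/2$, then $\eta=0$.*

(b) *On $[0,1]$, the function $\psi$ is positive and $C^1$, with $\psi(1)=s^2$, $\psi'(1)=1$, and $0<\psi'<1$ on $[0,1)$. Also $\int_0^1\psi=\frac\delta4\mathbb E\operatorname{Var}(U^2\mid Y)$. For $a,\tau\in[0,1]$, the right side of (14) has a unique fixed point in $[0,1]$. It is continuous in $(a,\tau)$ and attracts every orbit in $[0,1]$.*

(c) *We have $K'(a)=\frac12\psi(c(a))^2$, which is positive and increasing, and*
$$\int_0^1\psi(c_\tau)\big(\rho^2+a\tau\psi(c_\tau)\big)\,d\tau=K(a).$$

(d) *Formula (5) holds.*

*Proof:* (a) The ratio in (2) tends to infinity as $|\rho|\to1$ or $|\eta|\to\infty$, so a minimizer exists. Minimizers are the zeros of the nonnegative function $\delta\mathbb E(G-m\rho-\eta Y)_+^2+\rho^2-1$, which is strictly convex. This gives uniqueness, and symmetry gives $\eta=0$ in the balanced case. The vanishing of this function and of its gradient gives the first three identities in (8). The last follows from
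$$\delta\,\mathbb P[U>0]=\delta\,\mathbb E[GU]=\delta\,\mathbb E[U(U+m\rho+\eta Y)]=s^2+\rho^2=1.$$

(b) Gaussian integration by parts gives
$$\psi'(c)=\delta\,\mathbb P[U>0,U'>0],\qquad\frac d{dc}\mathbb E[U^2U'^2]=4\,\mathbb E[UU'].$$
With (8), these yield the statements about $\psi$. The right side of (14) is a nondecreasing map of $[0,1]$ into itself, and its difference from the identity is strictly decreasing. So the fixed point is unique, and orbits converge to it monotonically. Uniqueness implies continuity in the parameters.

(c) Differentiating (3) for $a<1$ gives $(1-a\psi')c'=\psi$. Thus $c$ is increasing, and
$$K'=\psi\,(1-a\psi')c'-\tfrac12\psi^2=\tfrac12\psi^2.$$
This extends to $a=1$ by continuity. Likewise, differentiating (14) for $\tau<1$ gives $(1-a\tau^2\psi')\,\partial_\tau c_\tau=\rho^2+2a\tau\psi$. Therefore
$$\frac d{d\tau}\Big[\int_0^{c_\tau}\psi-\frac{a\tau^2}2\psi(c_\tau)^2\Big]=\psi(c_\tau)\big(\rho^2+a\tau\psi(c_\tau)\big).$$
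The bracket equals $0$ at $\tau=0$ and $K(a)$ at $\tau=1$.

(d) A further differentiation of $\psi$ gives
$$\psi''(c)=\frac{\delta\,\mathbb E\,e^{-(m\rho+\eta Y)^2/(1+c)}}{2\pi\sqrt{1-c^2}}\sim\frac\beta{\sqrt{2(1-c)}}\qquad(c\uparrow1).$$
With $c=\cos\theta$, Taylor's formula yields
$$\rho^2+\psi(c)-c=\int_c^1(v-c)\psi''(v)\,dv\sim\frac{\beta\theta^3}3.$$
At $c=c(a)$, the left side equals $(1-a)\psi(c(a))\sim(1-a)s^2$. ∎

**Lemma 15.** *Let $f$ be sublinear on a convex cone, and let $\ell$ be a linear functional of norm at most $\Lambda$. Let $\epsilon>0$ and $0<2\zeta\le\ell_*\le\Lambda$. Suppose that $|\ell(x)-\ell_*|\le\zeta$ for every unit vector $x$ of the cone with $f(x)\le2\Lambda\epsilon/\ell_*$. Then the unit vectors of the cone with $f\le\epsilon$ form a set of diameter at most $4\sqrt{\zeta/\ell_*}$.*

*Proof:* Let $x,x'$ be two such vectors. Then $\ell(x+x')\ge2(\ell_*-\zeta)\ge\ell_*$, so $\|x+x'\|\ge\ell_*/\Lambda$. The hypothesis therefore applies to $(x+x')/\|x+x'\|$, and gives
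$$\|x+x'\|\ge\frac{2(\ell_*-\zeta)}{\ell_*+\zeta}.$$
Hence $\|x-x'\|^2=4-\|x+x'\|^2\le16\zeta/\ell_*$. ∎
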